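\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Identifying arbitrarily close sources and sinks in the potential equation with self-consistent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
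We study the recovery of point sources and sinks from boundary data by a sequence of weighted sparsity problems, in which each weight is computed from the previous solution. For every smooth, possibly anisotropic, conductivity in the plane and every finite configuration, we prove that the iteration has exactly one fixed point when the noise is small, and that it converges to this point from every initial guess. The limit has the correct number of sources and sinks, and its errors have the optimal order. The method uses neither the number of sources nor their separation $\eps$, and the admissible noise level is a power of $\eps$. In contrast, every weight chosen independently of the data needs an accuracy of $e^{-c/\eps}$ already for one source and one sink. The results also cover dipoles and, for constant conductivities, point sources in any dimension.
\end{abstract}

\noindent {\bf 2020 Mathematics Subject Classification:} 35R30, 47A52, 30G20, 65K10. \\

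\noindent {\bf Keywords:} Inverse source problems, potential equation, anisotropy, sparsity regularization, reweighting, super-resolution.

\section{Introduction}
Consider the Neumann problem
\begin{align}
 -\nabla\cdot\sigma\nabla u&=f \quad\text{in }\Omega, \label{in1}\\
 \mathbf n\cdot\sigma\nabla u&=0 \quad\text{on }\partial\Omega, \label{in2}
\end{align}
where $\Omega$ is a bounded Lipschitz domain and $f$ is a finite sum of point sources and sinks with total strength zero. The task is to find their number, positions and strengths from a noisy recording $d$ of $u|_{\partial\Omega}$.

Plain $\ell^1$-regularization moves the sources towards the boundary. Elvetun and Nielsen \cite{EN} counter this with the weights $\|\PP\ee_i\|_2$, where $\PP$ projects onto the orthogonal complement of the null space of the forward matrix. They prove exact recovery when the projections of the individual sources have disjoint supports. With Sudheer, they have since treated a larger class of weights, asking how the weighting should be designed \cite{ENS1}, and dipoles \cite{ENS2}. Related work on weighted and unweighted total variation methods includes \cite{BHV,BLPF,PTTW}. In the general theory of such methods, exact recovery typically rests on a separation condition \cite{CFG}, on an assumed dual certificate \cite{DP} or on positivity \cite{SRR}.

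Boundary data determine the sources however close they are. For constant conductivity there is an algebraic reconstruction \cite{EH}; see \cite{EB} for anisotropic media. It is therefore natural to ask whether weighted sparsity regularization can recover \emph{every} configuration. In section \ref{sec:mot} we show that no fixed weight does so. Even a weight designed for a given separation $\eps$ needs an accuracy which is exponentially small in $1/\eps$.

We therefore let the weight depend on the solution. In the plane, and with the weight \eqref{weight} below, we prove the following for noise levels up to a power of $\eps$ (Theorem \ref{main}):
\begin{description}
\item[(a)] Exactly one measure solves the sparsity problem defined by its own weight.
\item[(b)] This measure has one atom for each true source or sink and no other mass. Its errors are linear in the noise, with optimal powers of $\eps$.
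\item[(c)] Repeated reweighting converges to it from every initial guess.
\end{description}
For the Laplacian on a disc, the first step from the zero guess uses the weights of \cite{EN}, in complex form.

Reweighting is an old idea \cite{CWB}. Our iteration is the log-det heuristic of Fazel, Hindi and Boyd \cite{FHB}, applied to a Toeplitz operator. It is a close relative of sparse Bayesian learning \cite{WN} and of reweighted atomic norm minimization \cite{YX}. These schemes minimize non-convex functionals, and the convergence established in \cite{YX} is local. The closest global result known to us is that of Baratchart and Olivi \cite{BO}: a rational function is the only critical point in its own $H^2$-approximation by rational functions of the same degree. That corresponds to constant conductivity and a known number of sources, whereas our search runs over all measures.

The proof has two main steps. Section \ref{sec:count} bounds the effective number of atoms of a fixed point, independently of the separation and the noise. This estimate was suggested by the atomic decomposition of trace class Hankel operators \cite{Pe}, but it must hold uniformly over a family of degenerating norms. Section \ref{sec:dil} removes all surplus atoms with a dilation identity, which resembles the Ward identities for determinantal processes \cite{AHM}. Variable conductivities are handled with the classical similarity principle \cite{Ve}.

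We work with measures and do not discretize. We do not optimize the power of $\eps$ in the noise threshold or estimate the speed of the iteration. In dimension three and higher we treat only constant conductivities, see section \ref{sec:app}.

\section{Motivation}\label{sec:mot}
Let $\sigma=1$ and let $\Omega$ be the unit disc $\DD\subset\mathbb C$. By Green's formula, the boundary data are equivalent to the numbers $\int W\,df$ with $W$ holomorphic. Let $\cS$ be the space of holomorphic functions in $L^2(\DD)$. For a complex measure $\mu$ on a compact set $K\subset\DD$, define $\PP\mu\in\cS$ by
\begin{equation}\label{defP}
 \langle\PP\mu,W\rangle=\re\int W\,d\mu\quad\forall W\in\cS,
 \qquad \langle W_1,W_2\rangle=\re\frac1\pi\int_\DD W_1\overline{W_2}\,dA .
\end{equation}
We write $\|\cdot\|$ for the norm of this real inner product. Given data $b\in\cS$, a tolerance $\alpha>0$ and a continuous weight $w>0$, the weighted sparsity problem reads
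\begin{equation}\label{BP}
 \min_\mu\int_K w\,d|\mu|\quad\text{subject to}\quad\|\PP\mu-b\|\le\alpha .
\end{equation}
The true source is feasible only if $\alpha$ is at least the noise level. The recipe of \cite{EN} gives $w(z)=\|\PP\delta_z\|=(1-|z|^2)^{-1}$.

The next result applies to every weight, also one that depends on $\eps$ and $\alpha$. It is proved in appendix \ref{app:fixed}.

\begin{theorem}[A fixed weight needs exponential accuracy]\label{fixed}
There are absolute constants $c,\eps_0>0$ with the following property. Let $K\supset\{|z|\le1/2\}$, let $0<\eps\le\eps_0$, and fix $w$ and $\alpha$. Assume that, for every $|x|\le1/4$, problem \eqref{BP} with $b=\PP(\delta_x-\delta_{x+\eps})$ has a solution with two atoms within distance $2\eps$ of $x$, whose amplitudes $c_\pm$ satisfy $|\arg(\pm c_\pm)|\le\pi/3$. Then
\[ \alpha\le e^{-c/\eps}. \]
The same holds if \eqref{BP} is restricted to real measures.
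\end{theorem}

\section{Formulation}\label{sec:form}
We now fix $a\in C^\infty(\overline\DD)$ and put
\[ \cS=\{W\in L^2(\DD):\ \db W=a\overline W\}. \]
By interior regularity, each derivative of $W\in\cS$ is bounded on compact subsets of $\DD$ by a constant times $\|W\|$. We keep the definitions \eqref{defP} and \eqref{BP}.

This covers \eqref{in1}--\eqref{in2} in the plane, if $\sigma$ is smooth, symmetric and positive definite on a closed disc whose interior contains $\overline\Omega$. Indeed, isothermal coordinates map that disc onto $\overline\DD$ and make $\sigma$ scalar \cite{Sy}. Let $a=\db\log\sqrt\sigma$ and write $W=\sigma^{1/2}h+i\sigma^{-1/2}h^*$ with $h,h^*$ real. The equation for $W$ becomes $\sigma\db h=-i\db h^*$, which implies $\nabla\cdot\sigma\nabla h=0$. For $\mu^*=\sigma^{-1/2}f$, Green's formula gives
\[ \langle\PP\mu^*,W\rangle=\int h\,df=\int_{\partial\Omega}u\;\mathbf n\cdot\sigma\nabla h . \]
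Replacing $u$ by $d$ in the last integral defines $b\in\cS$, and
\begin{equation}\label{C0}
 \|b-\PP\mu^*\|\le C_0\|d-u\|_{L^2(\partial\Omega)},\qquad C_0=C_0(\Omega,\sigma).
\end{equation}
For dipoles we take $a=-\partial\log\sqrt\sigma$ instead. The members of $\cS$ are then of the form $\sigma^{1/2}\partial h$, with $h$ a real solution. A dipole at $x$ with moment $(m_1,m_2)$ corresponds to $2\sigma(x)^{-1/2}(m_1+im_2)\delta_x$, and \eqref{C0} holds again. In both cases we minimize over complex measures.

Let $H^2$ be the Hardy space, with $\|\sum F_nz^n\|_{H^2}^2=\sum|F_n|^2$. To a measure $\mu$ on $K$ we attach a norm and a weight:
\begin{equation}\label{weight}
 \|F\|_\mu^2=\alpha\|F\|_{H^2}^2+\int|F|^2\,d|\mu|,\qquad
 w_\mu(z)=\sup_{0\ne F\in H^2}\frac{|F(z)|^2}{\|F\|_\mu^2}.
\end{equation}
Note that $\alpha w_0(z)=(1-|z|^2)^{-1}$. Starting from any measure $\mu_0$ on $K$, the method is:
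\begin{equation}\label{iter}
 \mu_{n+1}\ \text{ is any solution of \eqref{BP} with } w=w_{\mu_n}.
\end{equation}
We call $\mu$ a \emph{fixed point} if it solves \eqref{BP} with $w=w_\mu$.

We always assume that
\begin{equation}\label{noise}
 \|b-\PP\mu^*\|\le\alpha/2 .
\end{equation}
Then \eqref{BP} has a solution $\mu$, by weak* compactness, and Slater's condition holds. Hence there is $\lambda\ge0$ such that the dual certificate $p=\lambda(b-\PP\mu)\in\cS$ satisfies
\begin{equation}\label{KKT}
 |p|\le w\ \text{ on }K,\qquad p\,\mu=w\,|\mu|,\qquad\langle p,b-\PP\mu\rangle=\alpha\|p\| .
\end{equation}
The last relation and \eqref{noise} yield
\begin{equation}\label{balance}
 \re\int p\,d(\mu^*-\mu)\ge\tfrac12\alpha\|p\| .
\end{equation}

\section{Analysis}
Fix a compact set $K_0$ in the interior of $K$ and an integer $N\ge1$. The true source is
\[ \mu^*=\sum_{j=1}^Nc_j\delta_{x_j},\qquad x_j\in K_0\text{ distinct},\quad c_j\in\mathbb C\setminus\{0\}. \]
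All constants, including $c$, $C$ and those implied by $O(\cdot)$, depend only on $a$, $K_0$, $K$ and $N$.

\begin{theorem}[Every configuration is recovered]\label{main}
There are constants $\Lambda$ and $C$ such that the following holds. Let $0<\eps\le1/2$, and assume \eqref{noise} and
\begin{equation}\label{hyp}
 |x_j-x_l|\ge\eps\ \ (j\ne l),\qquad\eps\le|c_j|\le1,\qquad0<\alpha\le\eps^\Lambda .
\end{equation}
Then:
\begin{description}
\item[(a)] There is exactly one fixed point $\hat\mu$.
\item[(b)] It has the form $\hat\mu=\sum_{j=1}^N\hat c_j\delta_{\hat x_j}$, where
\[ |c_j|\,|\hat x_j-x_j|\le C\eps^{2-2N}\alpha,\qquad|\hat c_j-c_j|\le C\eps^{1-2N}\alpha . \]
\item[(c)] Every sequence generated by \eqref{iter} converges weak* to $\hat\mu$.
\end{description}
\end{theorem}

\begin{remark}
After scaling, every configuration satisfies the first two conditions in \eqref{hyp} for some $\eps$, and \eqref{iter} involves neither $\eps$ nor $N$.

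Some power of $\eps$ is needed in the threshold. The positive and negative parts of a finite difference of order $2N-1$ with step $\eps$ are two $N$-point configurations whose data differ by $O(\eps^{2N-1})$.

For $N\ge2$, no method improves the powers in (b). Take $x_j=x+j\eps$ and $c_j=1/2$. The divided difference $W[x_1,x_1,\dots,x_N,x_N]$ is $O(\|W\|)$. It is also the derivative of $\sum c_jW(x_j)$ in a direction with $|\dot x_1|\asymp\eps^{2-2N}$ and $|\dot c_1|\asymp\eps^{1-2N}$. The same powers occur for Fourier data \cite{BGY}.
\end{remark}

We put $d_0=\dist(K_0,\mathbb C\setminus K)\le1$ and $U=\{z:\dist(z,K_0)<d_0/2\}$.

\subsection{Two lemmas}
Let $\mu$ be a measure on $K$, and write $w=w_\mu$. Let $k(z,t)=k_t(z)$ be the reproducing kernel of $(H^2,\|\cdot\|_\mu)$, so that $w(z)=k(z,z)$. Define
\[ d\rho=w\,d|\mu|,\qquad \Gamma(z,t)=w(z)w(t)-|k(z,t)|^2,\qquad d\rho_2=\Gamma\,d|\mu|\,d|\mu| . \]
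Thus $0\le\rho_2\le\rho\otimes\rho$. Let $T_\mu$ be the operator on $H^2$ with $\langle T_\mu F,G\rangle_{H^2}=\int F\overline G\,d|\mu|$, and let $\Theta=(\alpha+T_\mu)^{-1}T_\mu$. Then $0\le\Theta\le I$ on $H^2$, and
\[ \langle\Theta F,G\rangle_\mu=\int F\overline G\,d|\mu|,\qquad\tr\Theta=\rho(K). \]
We regard $\rho(K)$ as the effective number of atoms of $\mu$, and put $D=2+\rho(K)$.

\begin{lemma}[Properties of the weight]\label{lem:w} $ $
\begin{description}
\item[(i)] For every integer $m\ge2\rho(K)$ there is a polynomial $Q$ of degree at most $m$, with $\|Q\|_{H^2}=1$, such that $\alpha w\ge|Q|^2/2$.
\item[(ii)] $\int_K\Delta\log w\,dA\le CD$.
\item[(iii)] For $z\in K$,
\[ \partial w(z)=\int\frac{\Gamma(z,t)}{z-t}\,d|\mu|(t)+O(Dw(z)), \]
where the integrand is continuous and vanishes at $t=z$.
\end{description}
\end{lemma}
\begin{proof}
(i) Take a $\mu$-orthonormal basis of the polynomials of degree at most $m$. The squared moduli of its members add up to at most $w$, so one member $F$ has $\int|F|^2d|\mu|\le1/2$. Then $\alpha\|F\|_{H^2}^2\ge1/2$ and $w\ge|F|^2$. Take $Q=F/\|F\|_{H^2}$.

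(ii) The subharmonic function $\log(\alpha w)$ is at most $-\log(1-|z|^2)$. By (i) it is at least $-CD$ at some point with $|z|=1/2$, because $\max_{|z|=1/2}|Q|\ge2^{-m}$. Apply the Riesz representation at this point, in a fixed disc $\{|z|<r\}$, $1/2<r<1$, which contains $K$.

(iii) The operators $\mathsf L_zF(t)=(F(t)-F(z))/(t-z)$ are uniformly bounded on $H^2$ for $z\in K$. Since $\alpha\|k_z\|_{H^2}^2\le w(z)$,
\[ \partial w(z)=\langle\mathsf L_zk_z,k_z\rangle_\mu=\int\frac{k(t,z)-w(z)}{t-z}\,k(z,t)\,d|\mu|(t)+O(w(z)). \]
Computing the trace in a $\mu$-orthonormal basis, and estimating it in $H^2$, gives
\[ \int\frac{w(t)-k(z,t)}{t-z}\,d|\mu|(t)=\tr(\Theta\mathsf L_z)=O(D). \]
Subtract $w(z)$ times the second identity from the first.
\end{proof}

Assume now that $\mu$ is feasible in \eqref{BP}. Put $\zeta=\PP(\mu^*-\mu)$, so that $\|\zeta\|\le2\alpha$, and $\tilde\mu=\mu+\pi^{-1}\overline\zeta\,dA$. By \eqref{defP},
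\begin{equation}\label{annih}
 \re\int W\,d(\mu^*-\tilde\mu)=0\quad\forall W\in\cS .
\end{equation}
The next lemma passes from $\cS$ to holomorphic functions. It belongs to the classical theory \cite{Ve}, and a proof is included in appendix \ref{app:sim}. If $a=0$, one can take $s=s_1=0$.

\begin{lemma}[Similarity principle]\label{lem:sim} $ $
\begin{description}
\item[(i)] There is a continuous $s$ with $|s|+|\db s|\le C$ such that the following holds for
\[ \beta=e^{-s}\mu^*=\sum_j\beta_j\delta_{x_j},\qquad\eta=e^{-s}\tilde\mu,\qquad\Phi(z)=\int\frac{d(\beta-\eta)(t)}{z-t}. \]
For every holomorphic $G\in L^2(\DD)$ and every locally Lipschitz $g$,
\begin{align}
 \int G\,d\beta&=\int G\,d\eta, \label{hol}\\
 \re\big[\Phi\,\db(e^sg)\big]&=\re\big[e^s\Phi\,(\db g-a\overline g)\big]\quad\text{a.e. in }\DD. \label{skew}
\end{align}
\item[(ii)] For every polynomial $F$ and every $y\in\DD$ there is $W=Fe^{s_1}\in\cS$ with $|s_1|\le C$ and $s_1(y)=0$.
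\end{description}
\end{lemma}

Applying \eqref{hol} to difference quotients we obtain, for a.e. $z\in\DD$ and all such $G$,
\begin{equation}\label{GPhi}
 G(z)\Phi(z)=\int\frac{G(t)}{z-t}\,d(\beta-\eta)(t).
\end{equation}
Carleman's inequality $\|F^2\|\le\|F\|_{H^2}^2$ follows from the Cauchy--Schwarz inequality for the coefficients of $F^2$. Together with $\|\zeta\|\le2\alpha$ and the bound $w\le C/\alpha$ on $K$, it gives
\begin{equation}\label{eta}
 \int|F|^2\,d|\eta|\le C\|F\|_\mu^2,\qquad\int_Kw\,d|\eta|\le CD .
\end{equation}

\subsection{The effective number of atoms}\label{sec:count}
The following theorem makes no assumption on the separation, the amplitudes or the size of $\alpha$.

\begin{theorem}[Fixed points are sparse]\label{count}
There is a constant $D_0\ge1$ such that, under \eqref{noise}, every fixed point and its certificate satisfy $\rho(K)+\alpha\|p\|\le D_0$.
\end{theorem}

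For a meromorphic function $\mathbf g$ with values in a complex Hilbert space, let $\mathbf g'_\perp$ be the component of $\mathbf g'$ orthogonal to $\mathbf g$. The spherical derivative $\mathbf g^\#=|\mathbf g'_\perp|/|\mathbf g|$ satisfies $(\mathbf g^\#)^2=\partial\db\log|\mathbf g|^2$ away from zeros and poles. If $\mathbf g$ has at most $C$ components, all rational of degree at most $C$, then
\begin{equation}\label{spijker}
 \int_{\mathbb C}\frac{\mathbf g^\#(z)}{|z-t|}\,dA(z)\le C'\quad\forall t\in\mathbb C .
\end{equation}
This is a form of Spijker's lemma \cite{Sp}. Indeed, by Lagrange's identity, $\mathbf g^\#$ is at most the sum of $|h'|/(1+|h|^2)$ over the quotients $h$ of nonzero components. Each $h$ maps a line to a curve of bounded length on the Riemann sphere, since the three coordinates of that curve are bounded rational functions of bounded degree. Now use polar coordinates about $t$.

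\begin{proof}[Proof of Theorem \ref{count}]
By \eqref{KKT} and \eqref{balance}, $\rho(K)+\frac12\alpha\|p\|\le\re\sum c_jp(x_j)$. It therefore suffices to prove
\begin{equation}\label{goal}
 \re\sum_jc_jp(x_j)\le C\sqrt{D\log D}.
\end{equation}
We will write the sum as a sum of residues and apply the Cauchy--Green formula.

\emph{Step 1: two matrices.} Let $V=\operatorname{span}\{k_{x_j}\}$. Choose a $\mu$-orthonormal basis $(E_i)$ whose first $N$ members span $V$. The other members vanish at every $x_j$. Define
\[ \vv(z)=\big(E_i(z)E_l(z)\big)_{i,l},\qquad\RR(z)=\sum_j\frac{\beta_j\vv(x_j)}{z-x_j}. \]
We use the Hilbert--Schmidt inner product $(\cdot,\cdot)$, linear in its first argument. Then $|\vv|=w$. Only the entries of $\RR$ with $i,l\le N$ can be nonzero. Also, $\RR$ never vanishes, because the $\vv(x_j)$ are linearly independent.

The matrix $\vv(z)$ represents the bilinear form $F(z)G(z)$, and $\RR(z)$ represents $R_z(F,G)=\int FG\,(z-t)^{-1}d\beta(t)$. Put
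\[ \cM(z)=\sup\Big\{\int\frac{|FG|}{|z-t|}\,d|\eta|(t):\ F\in V,\ G\in H^2,\ \|F\|_\mu=\|G\|_\mu=1\Big\}. \]
For such $F$ and $G$, \eqref{GPhi} gives $|R_z(F,G)-\Phi(z)F(z)G(z)|\le\cM(z)$. It follows that, a.e. in $\DD$,
\begin{equation}\label{close}
 |(\RR-\Phi\vv,\RR)|\le N\cM|\RR|,\qquad\dist(\RR,\mathbb C\vv)\le\sqrt{2N}\,\cM .
\end{equation}
To see the second bound, note that $R_z$ restricted to $H^2\times\{G:G(z)=0\}$ has squared Hilbert--Schmidt norm at most $N\cM^2$. Now pass to an orthonormal basis whose first member is a multiple of $k_z$. There $\vv(z)$ has only a corner entry. By symmetry, the squared moduli of the other entries of $R_z$ add up to at most $2N\cM^2$.

Let $w_V=\sum_{i\le N}|E_i|^2$, $\tau=w_V|\eta|$ and $\omega=1_K\sqrt{w_Vw}\,|\eta|$. By \eqref{eta}, $\tau$ has mass at most $C$ and $\omega$ has mass at most $C\sqrt D$. For $z\in U$ and $0<r_1\le\min(r_2,d_0/2)$, split the integral in $\cM$ at the distances $r_1$ and $r_2$. The Cauchy--Schwarz inequality and \eqref{eta} give
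\begin{equation}\label{split}
 \cM(z)\le\underbrace{\int_{|z-t|<r_1}\frac{d\omega(t)}{|z-t|}}_{=I_1(z)}
 +C\Big(\underbrace{\int_{r_1\le|z-t|<r_2}\frac{d\tau(t)}{|z-t|^2}}_{=I_2(z)}\Big)^{1/2}+\frac{C_1}{r_2}.
\end{equation}
Taking $r_1=r_2=d_0/2$ and using \eqref{spijker}, we find
\begin{equation}\label{Mint}
 \int_U\cM\,(1+\RR^\#)\,dA\le C\sqrt D .
\end{equation}

\emph{Step 2: a cutoff.} We have $|\RR|\le C_2$ on $\DD\setminus U$. Indeed, let $q(t)=\prod(t-x_j)$. For such $z$, the polynomial $t\mapsto\frac{q(z)-q(t)}{(z-t)q(z)}$ is bounded by $C$ on $\DD$ and equals $1/(z-t)$ at each $x_j$. Multiply it by $E_iE_l$ and use \eqref{hol} and \eqref{eta}.

Let $Z$ consist of the $x_j$ and the zeros of the nonzero entries of $\RR$. It has at most $N+N^3$ points. Put
\[ \YY(z)=\Big(\frac1{z-y}\Big)_{y\in Z},\qquad L=2C_2+8\sqrt N\,C_1,\qquad\chi=\phi\Big(\frac{|\RR|}{L|\YY|}\Big), \]
where $\phi$ is smooth, $0\le\phi\le1$, $\phi=0$ on $[0,1]$ and $\phi=1$ on $[2,\infty)$. Since $|\YY|\ge1/2$ on $\DD$, $\chi$ vanishes on $\DD\setminus U$.

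The cutoff is a Lipschitz function of the angle between the vector $\RR\oplus L\YY$ and a fixed subspace. It therefore extends across $Z$, and $|\nabla\chi|\le C(\RR\oplus L\YY)^\#$. Where $\nabla\chi\ne0$ we have $|\RR|\le2L|\YY|$. By \eqref{spijker},
\begin{equation}\label{cut}
 \int_U|\RR|\,|\nabla\chi|\,dA\le C .
\end{equation}
Moreover, $|\RR|/|\YY|\to|\beta_j|w(x_j)$ at $x_j$, so that
\begin{equation}\label{cutx}
 (1-\chi(x_j))\,|c_jp(x_j)|\le C .
\end{equation}

\emph{Step 3: where the matrices are far from parallel.} Let $S$ be the set of $z\in\DD\setminus\{x_j\}$ where $|(\RR,\vv)|^2<\frac12|\RR|^2|\vv|^2$, and let $S'=S\cap\{\chi>0\}$. We claim that
\begin{equation}\label{area}
 \int_{S'}|\RR|^2\,dA\le C\log D .
\end{equation}
For $z\in S'$ put $r_2=L/(2|\RR(z)|)$ and $r_1=d_0r_2/(2\sqrt D)$. Since $|\RR|>L|\YY|$, we have $r_2\le\frac12\dist(z,Z)\le1$. All zeros and poles of the nonzero entries of $\RR$ lie in $Z$. Consequently
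\begin{equation}\label{comp}
 c|\RR(z)|\le|\RR(t)|\le C|\RR(z)|\quad\text{for }|z-t|<r_2 .
\end{equation}
By \eqref{close}, $|\RR|\le2\sqrt N\cM$ on $S$. Our choice of $L$ allows us to absorb the last term of \eqref{split}, and we get
\[ |\RR|^2\le C(|\RR|I_1+I_2)\quad\text{on }S'. \]
Integrate over $S'$ and exchange the order of integration. Fix $t$ and use \eqref{comp}. The points $z$ which contribute to $I_1$ lie within distance $C/(\sqrt D|\RR(t)|)$ of $t$, so their contribution is at most $C/\sqrt D$. Those which contribute to $I_2$ lie in an annulus about $t$ whose radii have ratio at most $C\sqrt D$, so their contribution is at most $C\log D$. The mass bounds for $\omega$ and $\tau$ now give \eqref{area}.

\emph{Step 4: residues.} Define
\[ \Psi=\frac{2(\RR,\vv)}{|\vv|^2}\ \text{ on }S,\qquad\Psi=\frac{|\RR|^2}{(\vv,\RR)}\ \text{ off }S. \]
The two expressions agree on the interface, so $\Psi$ is locally Lipschitz away from the $x_j$. Near $x_j$ the second one applies, and $(z-x_j)\Psi$ is smooth with value $\beta_j$ at $x_j$. Everywhere $w|\Psi|\le\sqrt2|\RR|$.

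On $S$ we have $\db\Psi=2(\RR,\vv'_\perp)/|\vv|^2$. Off $S$ we have, a.e.,
\[ \db\Psi=-\Psi^2\frac{(\vv,\RR'_\perp)}{|\RR|^2},\qquad\Psi-\Phi=\frac{(\RR-\Phi\vv,\RR)}{(\vv,\RR)} . \]
Here $|(\vv,\RR'_\perp)|\le\dist(\vv,\mathbb C\RR)\,|\RR'_\perp|=w\dist(\RR,\mathbb C\vv)\,\RR^\#$. By \eqref{close},
\begin{equation}\label{Psi}
\begin{aligned}
 w|\db\Psi|&\le2|\RR|\vv^\#&&\text{on }S,\\
 w|\db\Psi|+w|\Psi-\Phi|&\le C\cM(1+\RR^\#)&&\text{off }S.
\end{aligned}
\end{equation}

Let $\tilde p=e^sp$. On $K$ we have $|\tilde p|+|\db\tilde p|\le Cw$, and \eqref{skew} gives $\re(\Phi\db\tilde p)=0$. The Cauchy--Green formula for the compactly supported function $\chi\tilde p\Psi$ reads
\[ -\pi\sum_j\chi(x_j)c_jp(x_j)=\int_U\big(\tilde p\,\Psi\,\db\chi+\chi\tilde p\,\db\Psi+\chi\Psi\,\db\tilde p\big)\,dA . \]
Take real parts. Off $S$ we may then replace $\Psi$ by $\Psi-\Phi$ in the last term. From \eqref{cut}, \eqref{cutx} and \eqref{Psi},
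\[ \re\sum_jc_jp(x_j)\le C+C\int_{S'}|\RR|(1+\vv^\#)\,dA+C\int_U\cM(1+\RR^\#)\,dA . \]
Since $(\vv^\#)^2=\frac12\Delta\log w$, the first integral is at most $C\sqrt{D\log D}$, by \eqref{area} and Lemma \ref{lem:w}(ii). The second is bounded in \eqref{Mint}. This proves \eqref{goal}.
\end{proof}

\subsection{One atom for each source or sink}\label{sec:dil}
From now on \eqref{hyp} holds and $\mu$ is a fixed point. We enlarge $\Lambda$ finitely many times, which allows us to assume any given inequality of the form $C\eps^{-C}\alpha^c\le1$. No other constant depends on $\Lambda$.

The Lagrange polynomials $\ell_j$ of the nodes $x_1,\dots,x_N$ are bounded by $C\eps^{1-N}$ on $\DD$. With $G=F^2\ell_j$ in \eqref{hol}, the bound \eqref{eta} and $|c_j|\ge\eps$ give
\begin{equation}\label{wx}
 w(x_j)\le C\eps^{-N}.
\end{equation}
Next take $G=k_z^2/w(z)$ in \eqref{GPhi}. We have $G(z)=w(z)$, $|G|\le w$ and $\int|G|\,d|\eta|\le C$. Hence, for a.e. $z\in U$,
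\[ w(z)|\Phi(z)|\le C+\int_K\frac{w(t)}{|z-t|}\,d(|\beta|+|\eta|)(t). \]
By \eqref{eta}, \eqref{wx} and Theorem \ref{count},
\begin{equation}\label{wPhi}
 \int_{|z-x_j|<r}w|\Phi|\,dA\le C\eps^{-N}r\quad\text{for }r\le d_0/2 .
\end{equation}
Let $B_j$ be the disc with center $x_j$ and radius $\eps/3$.

\begin{lemma}[No surplus mass]\label{lem:dil}
There is a constant $\theta\in(0,1/4)$ such that
\[ \alpha\|p\|+\rho\Big(K\setminus\bigcup_jB_j\Big)+\sum_j\rho_2(B_j\times B_j)\le C\alpha^\theta . \]
\end{lemma}
\begin{proof}
\emph{Step 1: a scale at which $p$ is almost homogeneous.} Let $m=\lceil2D_0\rceil$ and take $Q$ from Lemma \ref{lem:w}(i). By Theorem \ref{count}, the function $\varphi=\alpha p$ and its derivatives up to order $2m+2$ are bounded by $C$ on $K$. Put $A_{j,n}=\partial^n\varphi(x_j)/n!$.

Call a radius $\varrho$ critical if it is the distance from some $x_j$ to a zero of $Q$, or if $|A_{j,n}|\varrho^n=|A_{j,l}|\varrho^l\ne0$ for some $j$ and $1\le n<l\le2m$. There are fewer than $n_0=1+N(m+2m^2)$ critical radii. Put
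\[ \theta_0=\frac1{12n_0(2m+1)},\qquad\kappa=\alpha^{\theta_0}. \]
We can choose $r=\kappa^{5i}$, with $1\le i\le n_0$, such that $[\kappa^2r,r/\kappa^2]$ contains no critical radius. Note that $(\kappa r)^{2m+1}\ge\alpha^{1/2}$ and $2r\le\min(\kappa,\eps/3,d_0/2)$.

Fix $j$. We use $x_j$ as the origin and drop the index $j$ from $A_{j,n}$. Let $\cE=z\partial+\bar z\db$, and consider the annulus $\kappa r\le|z|\le2r$. There we have:
\begin{itemize}
\item For one fixed $M=M_j\in\{1,\dots,2m\}$, $|A_nz^n|\le\kappa|A_Mz^M|$ for all other $n$ in this range.
\item $|A_0|\le\alpha w(x_j)\le\alpha^{1/2}\le\kappa|z|^{2m}$, by \eqref{wx}.
\item $\alpha w\ge c|z|^{2m}$. Indeed, $Q=c_Q\prod\frac{z-y}{1+|y|}$ in the original coordinates, with $|c_Q|\ge1$, and each zero $y$ is at least $\frac12|z-x_j|$ away from $z$.
\end{itemize}
By induction, the equation $\db\varphi=a\overline\varphi$ shows that the Taylor coefficient of $z^n\bar z^l$, with $l\ge1$ and $n+l\le2m$, is at most $C\sum_{i<n+l}|A_i|$. These terms therefore contribute at most $C|z|\sum_i|A_iz^i|$. Taylor's formula gives
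\[ |\varphi-A_Mz^M|+|\cE\varphi-MA_Mz^M|\le C\kappa\big(|A_Mz^M|+|z|^{2m}\big). \]
Since $|\varphi|\le\alpha w$ and $\kappa$ is small, the bracket on the right is at most $C\alpha w$. Thus
\begin{equation}\label{homog}
 |\cE p-Mp|\le C\kappa w\quad\text{for }\kappa r\le|z|\le2r .
\end{equation}

\emph{Step 2: a test function.} Let $\vartheta=1/(4D_0)$ and
\[ \chi_j(z)=1-\min\Big\{1,\big((|z|/r)^\vartheta-\kappa^\vartheta\big)_+\Big\}. \]
This function is $1$ for $|z|\le\kappa r$ and $0$ for $|z|\ge2r$, and $|\nabla\chi_j|\le r^{-\vartheta}|z|^{\vartheta-1}$. Summing \eqref{wPhi} over dyadic annuli gives $\int w|\Phi||\nabla\chi_j|\,dA\le C\eps^{-N}$. For $g=\chi_j(\cE p-Mp)$ we compute
\[ \db g-a\overline g=(\cE p-Mp)\,\db\chi_j+\chi_j(a+\cE a)\overline p . \]
The Cauchy--Green formula gives $\int g\,d(\mu^*-\tilde\mu)=-\pi^{-1}\int\Phi\,\db(e^sg)\,dA$. By \eqref{skew}, \eqref{wPhi} and \eqref{homog}, the real part of this is $O(\eps^{-N}\kappa)$. Replacing $\tilde\mu$ by $\mu$ costs $O(r)$, because $|g|\le C/\alpha$ and $\|\zeta\|\le2\alpha$. Since $\cE p$ vanishes at $x_j$,
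\begin{equation}\label{dil1}
 M\re\int\chi_jp\,d(\mu-\mu^*)=\re\int\chi_j\,\cE p\,d\mu+O(\eps^{-N}\kappa).
\end{equation}

\emph{Step 3: the sign of the dilation.} By \eqref{KKT}, $w-|p|$ attains its minimum at every point of $\supp\mu$. Hence $\nabla|p|=\nabla w$ on $U\cap\supp\mu$. Also, $d\mu=(\overline p/|p|)\,d|\mu|$. Lemma \ref{lem:w}(iii) and symmetrization yield
\begin{equation}\label{dil2}
 \re\int\chi_j\,\cE p\,d\mu=2\re\int z\chi_j\,\partial w\,d|\mu|=\iint\re\frac{z\chi_j(z)-t\chi_j(t)}{z-t}\,d\rho_2+O(r).
\end{equation}

Let $\psi=1-\sum_l\chi_l\ge0$. The quotient in \eqref{dil2} is symmetric, so assume $|z|\le|t|$. It vanishes if $\chi_j(z)=0$. Otherwise it equals $\chi_j(t)+z\frac{\chi_j(z)-\chi_j(t)}{z-t}$, and by concavity the last term has modulus at most
\[ \vartheta(|z|/r)^\vartheta\le\vartheta(\psi(z)+\kappa^\vartheta). \]
Since $\rho_2\le\rho\otimes\rho$ and $2\vartheta\rho(K)\le1/2$, \eqref{dil1} and \eqref{dil2} imply
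\[ \re\int\chi_jp\,d(\mu-\mu^*)\ge\frac1{2m}\iint\chi_j(z)\chi_j(t)\,d\rho_2-\frac12\int_{B_j}\psi\,d\rho-C\kappa^\vartheta . \]
Sum over $j$, add the identity $\int\psi p\,d(\mu-\mu^*)=\int\psi\,d\rho$, and compare with \eqref{balance}:
\[ \frac12\alpha\|p\|+\frac12\int\psi\,d\rho+\frac1{2m}\sum_j\iint\chi_j(z)\chi_j(t)\,d\rho_2\le C\kappa^\vartheta . \]
Finally, $\psi=1$ outside the $B_j$, and $1\le\chi_j(z)\chi_j(t)+\psi(z)+\psi(t)$ on $B_j\times B_j$. The lemma follows with $\theta=\vartheta\theta_0$.
\end{proof}

\begin{lemma}[Exact support]\label{lem:supp}
The support of $\mu$ consists of $N$ points $\hat x_j$, with $|\hat x_j-x_j|\le\alpha^{\theta/3}$. Moreover, $\rho(K)\ge1/2$.
\end{lemma}
\begin{proof}
Since $\int|k(z,t)|^2d|\mu|(t)\le w(z)$, we have $\rho_2(B_j\times B_j)\ge\rho(B_j)^2-\rho(B_j)$. Lemma \ref{lem:dil} therefore gives
\begin{equation}\label{tr}
 \rho(B_j)\le1+C\alpha^\theta,\qquad\tr\Theta\le N+C\alpha^\theta .
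\end{equation}

Let $\ee_z(t)=(1-\bar zt)^{-1}$ and $\mathsf B=I-\Theta$, so that $\alpha w(z)=\langle\mathsf B\ee_z,\ee_z\rangle_{H^2}$. Let $\Pi$ be the orthogonal projection of $H^2$ onto $\operatorname{span}\{\ee_{x_j}\}$. Pairing with the $\ell_j$ shows that a unit vector in this span has coefficients $O(\eps^{-N})$. By \eqref{wx},
\[ \|\mathsf B\Pi\|\le\|\mathsf B^{1/2}\Pi\|\le C\eps^{-3N/2}\alpha^{1/2}\le\alpha^\theta . \]
Thus $\tr(\Pi\Theta\Pi)\ge N-C\alpha^\theta$. With \eqref{tr} and Lemma \ref{lem:dil}, this has two consequences. First, $\rho(B_j)\ge1/2$ for every $j$. Second, the positive operator $(I-\Pi)\Theta(I-\Pi)$ has trace $O(\alpha^\theta)$, so that $\|\mathsf B-(I-\Pi)\|\le C\alpha^\theta$. Hence
\[ \alpha w(z)=\frac1{1-|z|^2}\prod_j\Big|\frac{z-x_j}{1-\bar x_jz}\Big|^2+O(\alpha^\theta)\quad\text{on }K, \]
and the error bound also holds for derivatives up to order two.

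The main term vanishes at the $x_j$, is at least $c\eps^{2N}\min_j|z-x_j|^2$ and has bounded third derivatives. By Lemma \ref{lem:dil}, $\varphi=\alpha p$ and its derivatives up to order two are $O(\alpha^\theta)$ on $K$. On $\supp\mu$ we have $\alpha w=|\varphi|$. Hence $\supp\mu$ lies in the discs $B_j'$ with centers $x_j$ and radius $\alpha^{\theta/3}$. On these discs the Hessian of $\alpha w$ is at least $c\eps^{2N}$.

It remains to show that $\alpha w=|\varphi|$ at only one point of $B_j'$. Since $\Gamma$ is a Gram determinant,
\[ \Gamma(z,t)\le w(t)\|k_z-k_t\|_\mu^2\le C\alpha^{-1}w(t)|z-t|^2 . \]
For $z\in B_j'$, Lemma \ref{lem:w}(iii) and the Cauchy--Schwarz inequality therefore give
\[ \alpha|\nabla w(z)|^2\le C\int_{B_j}\Gamma(z,t)\,d|\mu|(t)+C\eps^{-2}\alpha w(z)^2 . \]
Integrating, we get $\alpha\int_{B_j}|\nabla w|^2d|\mu|\le C\eps^{-2}\alpha^\theta$. As $\rho(B_j)\ge1/2$, some $y\in B_j'\cap\supp\mu$ satisfies $\alpha|\nabla w(y)|^2\le\alpha^{\theta/2}w(y)$.

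At $y$ we have $|\varphi|=\alpha w$ and $\nabla|\varphi|=\alpha\nabla w$. The equation $\db\varphi=a\overline\varphi$ implies $|\nabla\varphi|\le C\big|\nabla|\varphi|\big|+C|\varphi|$. Hence $|\nabla\varphi(y)|^2\le C\alpha^{\theta/2}|\varphi(y)|$. Apply the inequality
\[ |X+Y|\le|X|+\frac{\re(\overline XY)}{|X|}+\frac{|Y|^2}{2|X|} \]
to the linear Taylor polynomial of $\varphi$ at $y$. For $z\in B_j'$ we obtain
\[ |\varphi(z)|\le\alpha w(y)+\alpha\nabla w(y)\cdot(z-y)+C\alpha^{\theta/2}|z-y|^2 . \]
By the Hessian bound, the right-hand side is smaller than $\alpha w(z)$ unless $z=y$.
\end{proof}

\subsection{Error bounds, uniqueness and convergence}
For $\xi=(\gamma_j,y_j)_{j\le N}\in\mathbb C^{2N}$, put $\nu_\xi=\sum\gamma_j\delta_{y_j}$ and $\mathcal F(\xi)=\PP\nu_\xi$.

\begin{lemma}[Stability]\label{lem:stab}
If $y_j$ and $y_j'$ are within $d_0\eps/10$ of $x_j$ for all $j$, then
\[ |\gamma_j|\,|y_j-y_j'|+\eps|\gamma_j-\gamma_j'|\le C\eps^{2-2N}\|\mathcal F(\xi)-\mathcal F(\xi')\| . \]
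\end{lemma}
\begin{proof}
Let $F_j=\prod_{l\ne j}(z-y_l)(z-y_l')$. On the disc $|z-x_j|\le d_0\eps/5$, its modulus is at least $c\eps^{2N-2}$ and varies by a bounded factor.

Apply Lemma \ref{lem:sim}(ii) to a unimodular multiple of $(z-y_j')F_j$, with $y=y_j$. Then $\|W\|\le C$ and $\int W\,d(\nu_\xi-\nu_{\xi'})=\gamma_jW(y_j)$. Choosing the multiple so that this number is nonnegative bounds the first term.

Next apply the lemma to a unimodular multiple of $F_j$, with $y=y_j'$. Then
\[ \int W\,d(\nu_\xi-\nu_{\xi'})=(\gamma_j-\gamma_j')W(y_j')+\gamma_j\big(W(y_j)-W(y_j')\big). \]
Interior estimates give $|W(y_j)-W(y_j')|\le C\eps^{-1}|W(y_j')||y_j-y_j'|$. Choose the multiple so that $(\gamma_j-\gamma_j')W(y_j')\ge0$, and use the bound for the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every fixed point has the form and the errors stated in (b), by Lemmas \ref{lem:supp} and \ref{lem:stab} and the bound $\|\zeta\|\le2\alpha$.

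Consider $J(\mu)=\log\det(I+T_\mu/\alpha)\ge0$. This is a concave function of the positive measure $|\mu|$, with derivative $w_\mu$. In particular,
\begin{equation}\label{concave}
 J(\mu')\le J(\mu)+\int w_\mu\,d(|\mu'|-|\mu|).
\end{equation}

\emph{Uniqueness.} All fixed points have parameters $\xi$ in the ball of radius $\alpha^{1/2}$ about $(c_j,x_j)_j$. On this ball,
\[ \mathcal J(\xi):=J(\nu_\xi)=\log\det\Big(\alpha I+\Big[\frac{|\gamma_j|}{1-y_j\bar y_l}\Big]_{j,l}\Big)-N\log\alpha . \]
The determinant is at least its value for $\alpha=0$, which is at least $\eps^C$ by Cauchy's determinant formula. Hence $|\nabla^2\mathcal J|\le\eps^{-C}$. The second derivatives of $\mathcal F$ are bounded by $C$.

At a fixed point, \eqref{KKT} and the identity $\nabla|p|=\nabla w$ at the atoms give
\[ \mathcal J'(\xi)\dot\xi=\langle p,\mathcal F'(\xi)\dot\xi\rangle=\lambda\langle b-\mathcal F(\xi),\mathcal F'(\xi)\dot\xi\rangle\quad\text{for all }\dot\xi . \]
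Also $1/2\le\rho(K)=\int p\,d\mu\le C\|p\|$. Therefore $\|b-\mathcal F(\xi)\|=\alpha$ and $\lambda\ge c/\alpha$.

If $\xi'$ is another fixed point, the two residuals have equal norms. Hence, by Lemma \ref{lem:stab},
\[ \langle b-\mathcal F(\xi),\mathcal F(\xi')-\mathcal F(\xi)\rangle=\tfrac12\|\mathcal F(\xi')-\mathcal F(\xi)\|^2\ge\eps^C|\xi'-\xi|^2 . \]
Linearizing $\mathcal F$ changes the left-hand side by $O(\alpha|\xi'-\xi|^2)$. It follows that $\mathcal J'(\xi)(\xi'-\xi)\ge\alpha^{-1}\eps^C|\xi'-\xi|^2$. Exchange $\xi$ and $\xi'$ and add the two inequalities:
\[ \eps^{-C}|\xi'-\xi|^2\ge\alpha^{-1}\eps^C|\xi'-\xi|^2 . \]
For large $\Lambda$ this forces $\xi=\xi'$.

\emph{Existence and convergence.} For $n\ge1$ the iterate $\mu_n$ is feasible, so
\[ g_n=\int w_{\mu_n}\,d(|\mu_n|-|\mu_{n+1}|)\ge0 . \]
By \eqref{concave}, $J(\mu_{n+1})\le J(\mu_n)-g_n$. Thus $g_n\to0$. The masses are bounded, because $J(\mu)\ge\log(1+|\mu|(K)/\alpha)$.

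Consider any subsequence with $\mu_n\to\mu$ and $|\mu_n|\to\nu$ in the weak* sense. Then $\mu$ is feasible and $|\mu|\le\nu$. Also $T_{\mu_n}\to T_\nu$ in norm, so $w_{\mu_n}\to w_\nu$ uniformly on $K$. The minimality of $\mu_{n+1}$ and $g_n\to0$ imply
\[ \int w_\nu\,d\nu\le\int w_\nu\,d|\mu'|\quad\text{for every feasible }\mu' . \]
The choice $\mu'=\mu$ shows that $\nu=|\mu|$, and therefore $\mu$ is a fixed point. This completes (a), and (c) follows from the uniqueness.
\end{proof}

\section{Applications}\label{sec:app}
Assume that $\|d-u\|_{L^2(\partial\Omega)}\le\delta$, with $\delta>0$. In this section the constants may also depend on $\Omega$ and $\sigma$. The reduction in section \ref{sec:form} and Theorem \ref{main} give the following.

\begin{corollary}[Sources, sinks and dipoles in the plane]
Let $\Omega$ and $\sigma$ be as in section \ref{sec:form}. Let $f$ consist of $N$ point sources and sinks, or of $N$ dipoles, in a fixed compact subset of $\Omega$. Assume that their distances are at least $\eps\le1/2$ and that their magnitudes lie in $[\eps,1]$. If $\delta\le\eps^C$, then \eqref{iter} with $\alpha=2C_0\delta$ converges, from every initial guess, to a measure with exactly $N$ atoms. The errors in the positions and strengths are $O(\eps^{1-2N}\delta)$.
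\end{corollary}

For sources and sinks one takes the real parts of the computed strengths. These have the correct signs.

In higher dimensions we use planar projections, as El Badia and Ha-Duong \cite{EH} do. Let $\sigma$ be a constant tensor and $\Omega\subset\mathbb R^n$, $n\ge3$. After a linear change of variables and a rescaling, $\sigma=1$ and $\Omega\subset\{|x|<1/2\}$. Draw an orthonormal basis $\mathbf o_1,\dots,\mathbf o_n$ uniformly at random, and put
\[ \pi_l(x)=x\cdot\mathbf o_1+i\,x\cdot\mathbf o_l,\qquad2\le l\le n. \]
Take $a=0$, $K_0=\{|z|\le1/2\}$ and $K=\{|z|\le3/4\}$. For $W\in\cS$ the function $\re W\circ\pi_l$ is harmonic. Green's formula therefore turns $d$ into data $b_l$ for the image of $f$ under $\pi_l$, with an error of at most $C_0\delta$.

\begin{corollary}[Constant conductivity in any dimension]
Let $f$ consist of $N$ point sources and sinks with distances at least $\eps\le1/2$ and magnitudes in $[\eps,1]$. Let $\delta\le\eps^C$ and $\alpha=2C_0\delta$. With probability at least $1-C\eps$, each of the $n-1$ planar iterations converges to a measure with $N$ atoms. Ordering these atoms by the real parts of their positions then gives all positions and strengths of $f$, with errors $O(\eps^{2-4N}\delta)$.
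\end{corollary}
\begin{proof}
For a unit vector $v$, the density of $v\cdot\mathbf o_1$ is bounded. With probability at least $1-C\eps$, the numbers $x_j\cdot\mathbf o_1$ are therefore at least $\eps^2$ apart. Apply Theorem \ref{main} with $\eps^2$ in place of $\eps$. The position errors are smaller than $\eps^2/2$, so the ordering is the true one in every projection.
\end{proof}

\appendix
\section{Proof of Theorem \ref{fixed}}\label{app:fixed}
\begin{proof}
Let $x$ range over a finite $\eps$-net of $\{|x|\le1/4\}$, and let $p_x\ne0$ be the certificate of the assumed solution. Put $g_x=p_x$ in the complex case and $g_x=\re p_x$ in the real case. In both cases $g_x$ is harmonic, and the first two relations in \eqref{KKT} hold with $g_x$ in place of $p$.

Scale $w$ so that $\max_x\|p_x\|=1$. Then $\tilde w=\max_x|g_x|$ satisfies $\tilde w\le\min(w,C)$ on $\{|z|\le1/2\}$. For a maximizing $x$, \eqref{KKT} gives
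\[ \re\big(g_x(x)-g_x(x+\eps)\big)=\langle p_x,b\rangle\ge\alpha . \]
The three circles inequality for harmonic functions, with radii $1/8$, $1/3$ and $1/2$, provides a point $z_0$ with $|z_0|\le1/8$ and $\tilde w(z_0)\ge c\alpha^C$.

Let $A$ be a large absolute constant. We claim that every $z$ with $|z|\le3/16$ and $\tilde w(z)>0$ has a point $z'$ within distance $A\eps$ for which $\tilde w(z')>2\tilde w(z)$.

Assume that this fails at $z$. Gradient estimates show that every $g_x$, and hence also $\tilde w$, varies by at most $\tilde w(z)/4$ on the disc of radius $3\eps$ about $z$. Choose $x$ in the net with $|x-z|\le\eps$. Its two atoms $y_\pm$ lie in this disc, and
\[ \pm\re g_x(y_\pm)\ge\tfrac12w(y_\pm)\ge\tfrac38\tilde w(z). \]
This contradicts the bound on the variation of $g_x$, and the claim follows.

Starting at $z_0$, we can apply the claim $n=\lfloor1/(16A\eps)\rfloor$ times. Thus $2^nc\alpha^C\le C$, which proves the theorem.
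\end{proof}

\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}
\begin{proof}
Extend $a$ by zero, and let $\cC\nu(z)=\pi^{-1}\int(z-t)^{-1}d\nu(t)$, so that $\db\cC\nu=\nu$. We interpret $\overline g/g$ as $0$ where $g=0$.

Let $a_1$ be bounded and supported in $\overline\DD$. If $g$ is a bounded solution of $\db g=a_1\overline g$ in $\mathbb C$, then Liouville's theorem gives
\begin{equation}\label{liou}
 g=\text{const}\cdot\exp\cC(a_1\overline g/g).
\end{equation}
The real-linear operator $g\mapsto\cC(a_1\overline g)$ is compact on $L^{3/2}(\DD)$ and on $C(\overline\DD)$. It maps $L^{3/2}$ into $L^6$ and $L^6$ into the continuous functions. A function fixed by it thus extends to a bounded solution which vanishes at infinity, and is zero by \eqref{liou}. Hence $g\mapsto g-\cC(a_1\overline g)$ is invertible on both spaces.

(i) By this invertibility there is $\Phi_0\in L^{3/2}_{\rm loc}(\mathbb C)$ with
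\[ \Phi_0=\cC\nu,\qquad\nu=\pi(\mu^*-\tilde\mu)-\overline{a\Phi_0}\,dA . \]
For a polynomial $F$, solve $W=F+\cC(a\overline W)$. Then $W\in\cS$, and Fubini's theorem gives
\[ \int F\,d\nu=\pi\int W\,d(\mu^*-\tilde\mu)+\int\big(a\overline W\Phi_0-W\overline{a\Phi_0}\big)\,dA . \]
The real part is zero, by \eqref{annih}. The same holds for $iF$, so $\nu$ annihilates all polynomials, and $\Phi_0=0$ outside $\overline\DD$.

Put $s=-\cC(\overline{a\Phi_0}/\Phi_0)$. This function is continuous, belongs to $W^{1,3}_{\rm loc}$ and satisfies the stated bounds. The function $e^{-s}\Phi_0$ has compact support, and $\db(e^{-s}\Phi_0)=\pi(\beta-\eta)$. It therefore equals $\Phi$, and $\beta-\eta$ annihilates polynomials. Now \eqref{hol} follows by density, and \eqref{skew} follows from $\Phi_0\db s=-\overline{a\Phi_0}$.

(ii) Put $a_1=a\overline F/F$ and consider the equation
\[ g=1+\cC(a_1\overline g)-\cC(a_1\overline g)(y). \]
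A solution of the homogeneous equation vanishes at $y$, and is zero by \eqref{liou}. Hence the equation has a continuous solution, and $g(y)=1$. By \eqref{liou}, $g=e^{s_1}$ with $s_1$ as required, and $W=Fg\in\cS$.
\end{proof}

\end{document}
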